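\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\I{\mathcal{I}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\cA{\mathcal{A}}
\def\ns{\nu^\star}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}

\begin{document}

\title{Limits of support estimation for a sub-ballistic random walk in a
random environment: detection boundary and minimal penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
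A one-dimensional random walk evolves in an i.i.d.\ environment taking $m$
values. It is transient to the right with Kesten exponent $\kappa<1$, and is
observed until it hits $n$. We determine how much can be learnt about further,
unknown, support points. For an additional atom of weight $w_n\to0$ at distance
$\Delta_n$ from the support, with $M_n=n\Delta_n^{2\kappa}\to\infty$, the
smallest detectable weight is of order $(\log M_n)^\kappa/M_n$, and we compute
the limiting error of the best test. We then maximise the likelihood over laws on
a fixed compact subinterval of $(0,1)$ with the true atoms in its interior. In
spite of compactness, the log-likelihood ratio of $m+1$ against $m$ atoms
diverges. After subtraction of $\frac12\log\log n$, it converges to a Gumbel law
that depends on $m$ only. With no bound on the number of atoms, the
log-likelihood ratio is equivalent in probability to $m\sqrt{(\log n)/\pi}$. A
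penalty $c_n=o(\sqrt n)$ per atom gives a weakly consistent estimator of $m$ if
and only if $c_n-\frac12\log\log n\to+\infty$.
\end{abstract}

{\it Key words}: Detection boundary, Gumbel law, Likelihood ratio, Order
selection, Random walk in random environment, Sub-ballistic regime.
{\it MSC 2020}: Primary 62M02, 62M05; secondary 60K37, 60G70.

\bigskip

An environment is a family $\omega=(\omega_x)_{x\in\mathbb Z}$ of independent
random variables with a common law $\nu$ on $(0,1)$. Given $\omega$, the walk $X$
starts from $0$, and moves from $x$ to $x+1$ with probability $\omega_x$ and to
$x-1$ otherwise. Averaging over $\omega$ gives the annealed law $\PP^\nu$. Put
\[
 \rho_x=\frac{1-\omega_x}{\omega_x},\qquad T_n=\inf\{t\ge0: X_t=n\}.
\]
By Solomon \cite{Sol}, the walk tends to $+\infty$ when $\E\log\rho_0<0$. It is
\emph{sub-ballistic}, that is, it has zero speed, if in addition $\E\rho_0\ge1$.
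For the laws considered here, the Kesten exponent $\kappa$ is the positive root of
$\E\rho_0^\kappa=1$.

Likelihood inference on $\nu$ from the path $(X_t)_{t\le T_n}$ was developed in the
ballistic regime in \cite{CFLLM,FLM}. Falconnet, Gloter and Loukianova \cite{FGL}
carried it over to the sub-ballistic regime. For a finitely supported law they
obtain asymptotic normality and efficiency when the support is known and all the
weights are positive. For the Temkin model, which has two atoms of unknown
position, they obtain consistency and show that the Fisher information is
infinite. The recurrent case with finite support is studied in \cite{CFLL}. In
these results the number of atoms is given. The nonparametric estimators of
\cite{DL,HLM} target a smooth distribution function or density.

This article shows how far the theory of \cite{FGL} extends when the number of
atoms is not given. We take a finitely supported true law with $\kappa<1$. First,
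we find the exact boundary below which no procedure can detect an additional atom
of small weight. Second, we show that the usual likelihood asymptotics fail as
soon as the model has one superfluous atom: the likelihood ratio statistic is no
longer tight. We obtain its limit law for any fixed number of superfluous atoms,
and its growth rate when that number is unrestricted. This identifies the minimal
penalty for order selection, to within a bounded additive term. Both results come
from the heavy tail of the local times, which is also responsible for the infinite
information found in \cite{FGL}.

The closest earlier results concern mixtures of independent observations.
Hartigan \cite{Har} discovered that the likelihood ratio diverges for normal
mixtures with an \emph{unbounded} location parameter. The order $\log\log n$ and a
Gumbel limit were obtained in \cite{BC,LS}. On a compact parameter set, and under
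regularity conditions, the statistic is tight \cite{DG}. Zhang and Volgushev
\cite{ZV} proved that for Gaussian and Poisson mixtures with bounded parameter and
a finitely supported true law, it is tight even with no bound on the number of
atoms. In such models any slowly diverging penalty prevents overestimation in
probability; the $\log\log n$ penalty of Gassiat and van Handel \cite{GvH} is
needed only for almost sure consistency. Here the parameter set is compact, the
true law is finitely supported, and divergence nevertheless holds in probability.
The likelihood gain is created by isolated sites. For one fixed extra component
and independent data, a similar role of the largest observation is described by
Battey, McCullagh and Xiang \cite{BMX}. We also use the device of truncating
likelihood ratios, familiar from sparse mixture detection \cite{Ing}.

The critical case $\kappa=1$ is not covered. All statements are annealed and
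asymptotic, and we make no claim about the accuracy of the approximations at
moderate $n$.

Section~\ref{s:crit} introduces the criterion and the branching process that
underlies it. Section~\ref{s:res} states the results and applies them to two
examples of \cite{FGL}. Section~\ref{s:proofs} contains the proofs.

\section{Likelihood ratio in the sub-ballistic transient case}\label{s:crit}

Fix a compact interval $\I\subset(0,1)$. The following assumption on the true law
is in force throughout.

\begin{assu}\label{a:1}
The law of $\omega_0$ is $\ns=\sum_{i=1}^mp_i\delta_{a_i}$, where
\begin{itemize}
\item[i)] the $p_i$ are positive and the $a_i$ are distinct interior points of $\I$,
\item[ii)] $\E\log\rho_0<0$,
\item[iii)] $\E\rho_0>1$.
\end{itemize}
\end{assu}

Thus $m\ge2$ and $0<\kappa<1$. The law of $\log\rho_0$ may be arithmetic. We write
$\PP=\PP^{\ns}$, with expectation $\EE$.

Let $L_x^n$ count the steps from $x$ to $x-1$ before time $T_n$. For $1\le k\le n$,
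the numbers of right and left steps from $n-k$ are
\[
 U_k=1+L^n_{n-k+1},\qquad V_k=L^n_{n-k}.
\]
We refer to the index $k$ as a \emph{site}. For $u\ge1$ and $v\ge0$ define
\[
 K_b(u,v)=\binom{u+v-1}{v}b^u(1-b)^v,\qquad Q=\sum_{i=1}^mp_iK_{a_i},\qquad
 f_b=\frac{K_b}{Q},
\]
and write $f_b(k)=f_b(U_k,V_k)$. The first argument of $K_b$ is shifted by one
with respect to \cite{FGL}. The criterion of that paper, with $\ns$ as reference
law, is
\[
 \lambda_n(\nu)=\sum_{k=1}^n\log\int f_b(k)\,\dd\nu(b).
\]

\begin{defi}
Let $\M_\infty$ be the set of probability measures on $\I$, and $\M_l$ the subset
of those carried by at most $l$ points. For $1\le l\le\infty$, put
$\Lambda_n(l)=\max_{\nu\in\M_l}\lambda_n(\nu)$.
\end{defi}

The maxima exist by compactness. Differences $\Lambda_n(l')-\Lambda_n(l)$ do not
depend on the reference law, so they can be computed from the data.

By Kesten, Kozlov and Spitzer \cite{KKS}, the vector $(L^n_n,\dots,L^n_0)$ is
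distributed as $(Z_0,\dots,Z_n)$, where $Z$ is a branching process with
immigration in the environment $\omega$. It starts from $Z_0=0$, and given the
environment and the past, $Z_k$ has law $K_{\omega_k}(Z_{k-1}+1,\cdot)$. This
Markov chain is positive recurrent \cite{CFLLM}, with invariant law
\[
 \pi^\star(z)=\E[S(1-S)^z],\qquad S=(1+\rho_1+\rho_1\rho_2+\cdots)^{-1}.
\]
We set $F(t)=\pi^\star(\{z:z+1\ge t\})$. Lemma~\ref{l:chain} shows that
$F(t)\asymp t^{-\kappa}$ for $t\ge1$.

\section{Detection and order selection results}\label{s:res}

\subsection{Detection boundary}

For $b\in\I$, let $a(b)$ be the nearest atom of $\ns$ (the smaller one in case of a
tie), and let $\Delta(b)=|b-a(b)|$. The Kullback--Leibler divergence between the
geometric laws $K_b(1,\cdot)$ and $K_a(1,\cdot)$ is
\[
 d(b|a)=\log\frac ba+\frac{1-b}{b}\log\frac{1-b}{1-a}\asymp(b-a)^2 .
\]
Put $d(b)=\min_id(b|a_i)$. Define
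\begin{equation}\label{e:N}
 s(b)=\log\big(n\Delta(b)^{2\kappa}\big),\qquad
 N(b)=nF\Big(\frac{s(b)}{d(b)}\Big)\quad\text{when } s(b)\ge1 .
\end{equation}
Then $N(b)\asymp e^{s(b)}/s(b)^{\kappa}$. Informally, $N(b)$ counts the sites that
are visited often enough for the value $b$ to be recognised there.

\begin{theo}[Detection boundary]\label{t:detect}
Under Assumption~\ref{a:1}, let $b_n\in\I$ and $w_n>0$ satisfy
\[
 w_n\to0,\qquad n\Delta(b_n)^{2\kappa}\to\infty,\qquad w_nN(b_n)\to t\in[0,\infty].
\]
Let $\nu_n=\ns+w_n(\delta_{b_n}-\delta_{a(b_n)})$. The total variation distance
between the annealed laws of the path $(X_j)_{j\le T_n}$ under $\ns$ and under
$\nu_n$ converges to $1-e^{-t}$.
\end{theo}

Equivalently, the smallest possible sum of the two error probabilities of a test
of $\ns$ against $\nu_n$ converges to $e^{-t}$.

\subsection{Likelihood ratio results}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on
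$(0,\infty)$.

\begin{theo}[Likelihood ratio]\label{t:main}
Under Assumption~\ref{a:1}, the following holds.
\begin{itemize}
\item[i)] The sequence $\Lambda_n(m)$ is tight.
\item[ii)] For each fixed $r\ge1$, in distribution,
\[
 \Lambda_n(m+r)-\Lambda_n(m)-\frac r2\log\log n\ \longrightarrow\
 \sum_{j=1}^r\log\frac{2m}{e\sqrt\pi\,\Gamma_j}.
\]
In particular, for every real $x$,
\[
 \PP\Big(\Lambda_n(m+1)-\Lambda_n(m)\le\tfrac12\log\log n+x\Big)\longrightarrow
 \exp\Big(-\frac{2m}{\sqrt\pi}\,e^{-x-1}\Big).
\]
\item[iii)] $\Lambda_n(\infty)/\sqrt{\log n}\to m/\sqrt\pi$ in probability.
\end{itemize}
\end{theo}

The limits involve neither $\kappa$, nor the atoms, nor their weights, nor $\I$.
Point ii) therefore gives a test of $m$ against $m+1$ atoms whose asymptotic level
is exact at every law satisfying Assumption~\ref{a:1}.

The theorem is an immediate consequence of the next two propositions. Put
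\[
 H_k=\max_{b\in\I}f_b(k),\qquad J_k=nF(U_k),\qquad R_k=H_k/J_k,
\]
and let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the ordered values of $R_k$. The number
$J_k$ is approximately the rank of site $k$ when the sites are sorted by
decreasing $U_k$. Put also
\[
 \psi(R)=\sup_{t\ge0}\,[\log(1+tR)-t]=(\log R-1+1/R)\,\1\{R>1\}.
\]
The idea is that an extra atom of weight $t/J_k$, fitted to site $k$, gains
$\log(1+tR_k)$ at that site and loses $t$ on the other sites.

\begin{prop}\label{p:red}
Under Assumption~\ref{a:1}, the following holds.
\begin{itemize}
\item[i)] The variables
$\sup_{r\ge0}\,[\Lambda_n(m+r)-\frac r2\log\log n]/(r+1)$ are bounded in
probability. Moreover, $\Lambda_n(m-1)\le\log n-\sqrt n\min_ip_i$ with probability
tending to one.
\item[ii)] For fixed $r\ge1$,
$\Lambda_n(m+r)=\Lambda_n(m)+\sum_{j\le r}(\log R_{(j)}-1)+o_{\PP}(1)$.
\item[iii)] $\Lambda_n(\infty)=\sum_k\psi(R_k)+o_{\PP}(\sqrt{\log n})$.
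\end{itemize}
\end{prop}

\begin{prop}\label{p:ext}
Under Assumption~\ref{a:1}, for fixed $r$, the vector
$(R_{(j)}/\sqrt{\log n})_{j\le r}$ converges in distribution to
$(2m/(\sqrt\pi\,\Gamma_j))_{j\le r}$. For fixed $\vartheta\in[1,3]$,
\[
 \frac1{\sqrt{\log n}}\sum_{k=1}^n\psi(\vartheta R_k)\longrightarrow
 \frac{\vartheta m}{\sqrt\pi}\quad\text{in probability}.
\]
\end{prop}

Given a penalty $c_n>0$, let $\widehat m_n$ be the smallest maximiser of
$\Lambda_n(l)-lc_n$ over all integers $l\ge1$.

\begin{coro}[Minimal penalty]\label{c:pen}
Under Assumption~\ref{a:1}, let $0<c_n=o(\sqrt n)$. Then
\[
 \PP(\widehat m_n=m)\to1\quad\Longleftrightarrow\quad
 c_n-\tfrac12\log\log n\to+\infty .
\]
If $c_n-\frac12\log\log n\to-\infty$, then $\widehat m_n\to\infty$ in probability.
\end{coro}

Thus a penalty of BIC type is consistent, while the order selected by AIC tends to
infinity.

\subsection{Examples}

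\begin{exam}[Finite known support]
In Example~1 of \cite{FGL}, with several support points, suppose that the list of
candidate points contains a point $b$ of true weight zero, and that $\ns$ satisfies
Assumption~\ref{a:1}. Then $N(b)\asymp n/(\log n)^\kappa$. By
Theorem~\ref{t:detect}, no estimator of the weight of $b$ has an error
$o((\log n)^\kappa/n)$ in probability both under $\ns$ and under the alternatives
with $w_n=1/N(b)$.
\end{exam}

\begin{exam}[Temkin model]
Let $\ns=p\delta_a+(1-p)\delta_{1-a}$ with $0<a<p<1/2$, as in Example~3 of
\cite{FGL}. Here $\kappa=\log\frac{1-p}{p}\big/\log\frac{1-a}{a}<1$. If $a$ and
$1-a$ are interior to $\I$, the distribution function of
$\Lambda_n(3)-\Lambda_n(2)-\frac12\log\log n$ tends to
$\exp(-4e^{-x-1}/\sqrt\pi)$, whatever $a$ and $p$ are. The limit exists along the
full sequence, although $\log\rho_0$ is arithmetic.
\end{exam}

\section{Proofs}\label{s:proofs}

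We realise $(U_k,V_k)$ as $(Z_{k-1}+1,Z_k)$, and let $\F_k$ be generated by
$(\omega_j,Z_j)_{1\le j\le k}$. Write $L=\log n$; throughout, $n$ is large.

Fix $\eps\in(0,1/4)$. Positive constants $c,C$ may depend on $\ns$, $\I$ and $\eps$.
An assertion holds \emph{typically} if, for suitable constants and all large $n$,
its probability of failure is at most a fixed multiple of $\eps$. We use finitely
many such assertions, and let $\eps\to0$ at the end.

The \emph{compensator} of $\sum_k\zeta_k$, for adapted $\zeta_k$, is
$\sum_k\EE[\zeta_k|\F_{k-1}]$. By stopping, Markov's and Chebyshev's inequalities
apply on any event where the relevant compensator is bounded. Likewise, if two
families of events have compensators at most $y$ and $y'$ on some event, the
expected number of pairs occurring at distinct sites, on that event, is at most
$2yy'$. The analogous bound holds for triples. We also use Freedman's inequality
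\cite{Fre}: a martingale $M$ started at $0$, with increments bounded by $h$,
satisfies
\begin{equation}\label{e:freed}
 \PP(|M_n|\ge x,\ \langle M\rangle_n\le y)\le2\Big(\frac{ey}{xh}\Big)^{x/h}.
\end{equation}

\subsection{Preliminary estimates}

The likelihood $K_b(u,v)$ is maximal at $\hat b=u/(u+v)$. Put
$D_b=\log(K_{\hat b}/K_b)$. Then $D_b=uI_b(v/u)$, where $I_b$ is the Cram\'er
transform of the geometric law with mean $\mu_b=(1-b)/b$, and
$I_b''(x)=1/(x(1+x))$. Chernoff's bound and this formula give, for $b\in\I$,
\begin{equation}\label{e:chern}
 K_b(u,\{D_b>y\})\le2e^{-y},\qquad |v-u\mu_b|\le C\big(\sqrt{uD_b}+D_b\big).
\end{equation}
Since $\log(K_b/K_a)=ud(b|a)+(v-u\mu_b)\log\frac{1-b}{1-a}$, we get, for $a,b\in\I$,
\begin{equation}\label{e:llr}
 \big|\log(K_b/K_a)-ud(b|a)\big|\le C|b-a|\big(\sqrt{uD_b}+D_b\big).
\end{equation}
Now $\log f_b=\min_i\log(K_b/K_{a_i})+O(1)$. Using
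$x-C\sqrt{xD}\ge x_0-C\sqrt{x_0D}-C^2D/4$ for $x\ge x_0$, we deduce
\begin{equation}\label{e:logf}
 |\log f_b-ud(b)|\le C\big(1+D_b+\sqrt{ud(b)D_b}\big).
\end{equation}
Finally, with $D_k^\star=D_{\omega_k}(U_k,V_k)$,
\begin{equation}\label{e:fD}
 f_{a_i}\le1/p_i,\qquad f_b(k)\le C\exp\big(D^\star_k-D_b(U_k,V_k)\big).
\end{equation}

\begin{lemm}\label{l:H}
Let $H=\max_{b\in\I}f_b$. For all $u\ge1$ and $y>0$,
\[
 Q(u,\{H>y\})\le\frac{C}{y\sqrt{\log(e+y)}}.
\]
Moreover, $Q(u,\{H>y\})\sim m/(y\sqrt{\pi\log y})$ uniformly as $y\to\infty$ and
$u/\log y\to\infty$.
\end{lemm}

\begin{proof}
For the first claim, it suffices to bound $K_a(u,\{\max_bK_b/K_a>y\})$ for an atom
$a$ and large $y$. The ratios $K_b/K_a$ increase in $v$ for $b<a$ and decrease for
$b>a$. So the event is a union of at most two events $\{W>\log y\}$, each with
$W=\log(K_b/K_a)$ for a single $b\in\I$. Such an event has probability
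\[
 \sum_vK_b(u,v)\,e^{-W}\1\{W>\log y\}.
\]
The function $W$ is affine in $v$, with slope of order $|b-a|$, and
$K_b(u,v)\le C/\sqrt u$. Hence the sum is at most $C/(y|b-a|\sqrt u)$. This is
enough if $u(b-a)^2\ge c\log y$. Otherwise, for small $c$, \eqref{e:llr} shows that
$W>\log y$ forces $D_b>c\log y$, and the sum is at most $2y^{-1-c}$.

For the second claim, fix $a=a_i$ and put $\sigma^2=(1-a)/a^2$. Let $x\to\infty$
with $u/x\to\infty$. Uniformly on $\{x<D_a\le2x\}$, Stirling's formula and the
expression for $I_a''$ give
\[
 K_a(u,v)\sim\frac{e^{-D_a}}{\sqrt{2\pi u\sigma^2}},\qquad
 |D_a(u,v+1)-D_a(u,v)|\sim\sqrt{\frac{2D_a}{u\sigma^2}}\to0 .
\]
We sum on both sides of the mean, and use \eqref{e:chern} for $D_a>2x$. This yields
\[
 K_a(u,\{D_a>x\})\sim2\int_x^{2x}\frac{e^{-D}}{2\sqrt{\pi D}}\,\dd D
 \sim\frac{e^{-x}}{\sqrt{\pi x}} .
\]
The event $\{D_a>2\log y\}$ is negligible under $K_a$. On its complement,
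$\hat b\in\I$, and $K_{a_j}=o(K_a)$ for $j\ne i$ by \eqref{e:llr}. There
$H\sim e^{D_a}/p_i$. Thus $p_iK_{a_i}(u,\{H>y\})\sim1/(y\sqrt{\pi\log y})$, and we
sum over $i$.
\end{proof}

Let $\cC(t)=\#\{k\le n:U_k\ge t\}$.

\begin{lemm}\label{l:chain}
For $1\le t\le t'$,
\begin{equation}\label{e:F}
 F(t)\asymp t^{-\kappa},\qquad F(t)-F(t')\le C(t'-t+1)\,t^{-1-\kappa}.
\end{equation}
There is an event $\G$, of probability at least $1-\eps$, on which, for all $k\le n$
and $t\ge1$,
\begin{equation}\label{e:G}
 U_k\le Cn^{1/\kappa},\qquad |\cC(t)-nF(t)|\le C(1+nF(t))^{3/4},\qquad
 e^{D_k^\star}\le CJ_k\log^2(e+J_k).
\end{equation}
\end{lemm}

\begin{proof}
The order of the tail is classical \cite{Kes}; we include an argument that covers
the arithmetic case. Let $\Pi_j=\rho_1\cdots\rho_j$, with $\Pi_0=1$. The martingale
$\Pi_j^\kappa$ tends to zero and has bounded ratios. By optional stopping,
$\P(\max_j\Pi_j\ge x)\asymp x^{-\kappa}$ for $x\ge1$. Once the transient walk
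$\log\Pi_j$ enters an interval of length one, it spends a bounded expected time
there. Therefore
\[
 \E\sum_j\Pi_j\1\{\Pi_j\le x\}\le
 C\sum_{i\in\mathbb Z,\ i\le\log x}e^i\min(1,e^{-\kappa i})\le Cx^{1-\kappa}.
\]
These two bounds give $\P(1/S\ge x)\asymp x^{-\kappa}$. Hence
$F(u)=\E(1-S)^{u-1}\asymp u^{-\kappa}$ for integers $u\ge1$. As $\pi^\star$ is
decreasing, $\pi^\star(u-1)\le Cu^{-1-\kappa}$. This proves \eqref{e:F}.

The chain started from $z$ can be written $Z_j+Y_j$, where $Y_j$ counts the
descendants of the $z$ initial individuals. Put $\gamma=\kappa/2$ and
$\varrho=\E\rho_0^\gamma<1$. Jensen's inequality gives
$\EE Y_j^\gamma\le z^\gamma\varrho^j$. So $Y$ dies out, and $Z$ can be coupled below
a stationary chain with which it eventually agrees. In particular
$\PP(Z_j+1\ge t)\le F(t)$, and the first bound of \eqref{e:G} follows by a union
bound. It suffices to prove the second for the stationary chain. For $z+1\ge t$,
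Markov's and the Cauchy--Schwarz inequalities give
\begin{align*}
 \PP(Z_j+Y_j+1\ge t)-F(t)
 &\le\PP(Y_j\ge t/2)+\PP(Y_j\ge1,\ Z_j+1\ge t/2)\\
 &\le C\varrho^{j/2}\big((z+1)/t\big)^\gamma .
\end{align*}
Summing over $j$, and over $z\ge t-1$ against $\pi^\star$, shows that
$\operatorname{Var}\cC(t)\le CnF(t)$ under stationarity. For each $i\ge0$, consider
the interval of integers $\{u:i^4<nF(u)\le(i+1)^4\}$. Apply Chebyshev's inequality
at its finite endpoints, with deviation $A(i+1)^3$. The total probability of
failure is $O(A^{-2})$. Monotonicity of $\cC$ and $F$ then gives the second bound.

The first two bounds imply $J_k\ge c$ and $\#\{k:J_k\le x\}\le Cx$. By
\eqref{e:chern}, the events $\{e^{D_k^\star}>AJ_k\log^2(e+J_k)\}$ then have
compensator at most $C/A$. Taking $A$ large gives the third bound.
\end{proof}

We record some consequences, valid on $\G$ for all $k$, $t>0$, $x>0$ and $\Delta>0$:
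\begin{gather}
 c\le J_k\le n,\quad J_k\asymp nU_k^{-\kappa},\quad \#\{k:J_k\le x\}\le Cx,\quad
 R_k\le C\log^2(e+J_k),\label{e:J}\\
 \cC(t)\le Cnt^{-\kappa},\qquad
 \sum_k\min(1,U_k\Delta^2)\le Cn\Delta^{2\kappa},\qquad
 \sum_kU_k\le Cn^{1/\kappa}.\label{e:sum}
\end{gather}
The last two follow by integrating the bound on $\cC(t)$, since $\kappa<1$.

Also, $|\partial_b\log K_b|\le C\sqrt u(1+D_b)$ by \eqref{e:chern}. With
\eqref{e:fD} and $D_k^\star\le CL$, this gives
$|\partial_bf_b(k)|\le CL\sqrt{U_k}\,(1+f_b(k))$. Thus, on $\G$,
\begin{equation}\label{e:lip}
 L\Delta(b)\sqrt{U_k}\le1\quad\Longrightarrow\quad
 |f_b(k)-f_{a(b)}(k)|\le CL\Delta(b)\sqrt{U_k}.
\end{equation}

\subsection{Proof of Proposition~\ref{p:ext}}

Put $\eta=2^{-10}\eps$ and $h_k(y)=\PP(R_k>y|\F_{k-1})$. Call a site
\emph{central} if $e^{\sqrt L}\le J_k\le n/L^2$. For $j\ge1$, call
$B_j=\{k:e^j\le J_k\le e^{j+2}\}$ a \emph{block}. By Lemma~\ref{l:H} and
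\eqref{e:J}, on $\G$ and for $y\ge\eta$,
\begin{equation}\label{e:h}
 \sum_{k\in B_j}h_k(y)\le\frac C{y\sqrt j},\qquad
 \sum_kh_k(y)\le\frac{C\sqrt L}y,\qquad
 \sum_{k\text{ not central}}h_k(y)\le\frac{CL^{1/4}}y .
\end{equation}
Central sites have $U_k\ge cL^2$. For them, Lemma~\ref{l:H} gives
$h_k(y)\sim m/(yJ_k\sqrt{\pi\log J_k})$, uniformly for $\eta\le y\le L$. By
\eqref{e:F} and \eqref{e:G}, $\#\{k:J_k\le x\}\sim x$ uniformly for
$e^{\sqrt L}\le x\le n/L^2$. Integration by parts now yields, on $\G$,
\begin{equation}\label{e:hsharp}
 \sum_kh_k(y)\sim\frac{m}{y\sqrt\pi}\int_{e^{\sqrt L}}^{n/L^2}
 \frac{\dd x}{x\sqrt{\log x}}\sim\frac{2m\sqrt L}{y\sqrt\pi},
 \qquad \eta\le y\le L .
\end{equation}

Let $\varphi\ge0$ be a step function on $(0,\infty)$ with finitely many steps,
vanishing near $0$. Put $\chi_k=\EE[1-e^{-\varphi(R_k/\sqrt L)}|\F_{k-1}]$. In
probability, $\max_k\chi_k\to0$ and
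\[
 \sum_k\chi_k\to\chi:=\frac{2m}{\sqrt\pi}\int_0^\infty(1-e^{-\varphi(x)})\,
 \frac{\dd x}{x^2}.
\]
The products $\prod_ke^{-\varphi(R_k/\sqrt L)}/(1-\chi_k)$ form a martingale with
mean one. It is bounded if stopped before $\chi_k$ exceeds $1/2$ or the partial sum
of the $\chi_k$ exceeds $\chi+1$. Hence
$\EE\exp(-\sum_k\varphi(R_k/\sqrt L))\to e^{-\chi}$. This is the standard argument
for Poisson convergence, as in \cite{DR}. The points $R_k/\sqrt L$ thus converge to
a Poisson process giving mass $2m/(\sqrt\pi\,x)$ to $(x,\infty]$, which is the first
claim.

The compensator of $\sum_k\psi(\vartheta R_k)$ is
$\int_1^\infty\psi'(y)\sum_kh_k(y/\vartheta)\,\dd y$, and
$\int_1^\infty\psi'(y)y^{-1}\dd y=1/2$. By \eqref{e:h}, \eqref{e:hsharp} and
dominated convergence, it is equivalent to $\vartheta m\sqrt{L/\pi}$ on $\G$. The
compensator of $\sum_k\psi(\vartheta R_k)^2$ is $O(\sqrt L)$. Chebyshev's inequality
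concludes the proof.\qed

\medskip
Let $\cE=\{k:R_k>\eta\}$. By \eqref{e:h}, the following properties hold typically.
\begin{itemize}
\item[(E1)] $|\cE|\le C\sqrt L$ and $\max_kR_k\le C\sqrt L$.
\item[(E2)] At most $CL^{1/4}$ elements of $\cE$ are not central, or share a block
with another element of $\cE$.
\item[(E3)] If two elements of $\cE$ share a block, both have $R_k\le L^{1/5}$.
\item[(E4)] For some constant $j_0$, no block $B_j$ with $j\ge j_0$ contains three
elements of $\cE$.
\end{itemize}
Indeed, on $\G$ the expected number of pairs in (E2) is at most
$C\sum_{j\le L}1/j\le C\log L$. For the pairs violating (E3) it is at most
$CL^{-1/5}\log L$, and for the triples in (E4) it is at most
$C\sum_{j\ge j_0}j^{-3/2}$.

\subsection{Proof of Theorem~\ref{t:detect}}

In the next two lemmas, $b\in\I$ is such that $s=s(b)$ exceeds a large constant. We
write $a$, $\Delta$, $N$ for $a(b)$, $\Delta(b)$, $N(b)$. At a tie, either nearest
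atom may be used. The first lemma locates the sites at which $f_b$ can be large.

\begin{lemm}\label{l:match}
On $\G$, if $\log f_b(k)\ge s-\sqrt s$, then $|J_k/N-1|\le Cs^{-1/4}$.
\end{lemm}

\begin{proof}
Let $z=\Delta\sqrt{U_k}$, so that $J_k\asymp e^sz^{-2\kappa}$. Suppose that $z<1/s$.
By \eqref{e:fD} and \eqref{e:G}, $D_b\le D_k^\star+C\le C(s+\log(1/z))$. Then
\eqref{e:llr} gives $\log f_b(k)\le C+Cz(1+D_b)\le C$, a contradiction.

So $z\ge1/s$, and $D_k^\star\le s+C\log s$. By \eqref{e:fD}, $D_b\le2\sqrt s$ and
$\log f_b(k)=s+O(\sqrt s)$. Now \eqref{e:logf} gives $U_kd(b)=s+O(s^{3/4})$. We
conclude by \eqref{e:F}, since $s/d(b)\ge cs$.
\end{proof}

The second lemma shows that truncation gives the score a negative drift of size $N$.

\begin{lemm}\label{l:trunc}
Let $s-\sqrt s\le\log\tau\le s$ and $g_k=\min(f_b(k),\tau)-f_a(k)$. On $\G$, the
compensator of $\sum_kg_k^2$ is at most $C\tau Ns^{-1/4}$. Moreover,
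\[
 \PP\Big(\Big|\sum_kg_k+N\Big|>\frac{\eps N}4,\ \G\Big)\le
 2\,(Cs^{-1/4})^{\eps N/(16\tau)} .
\]
\end{lemm}

\begin{proof}
Let $m_1(u)$ and $m_2(u)$ be the first two conditional moments of $g_k$ given
$U_k=u$. With $E_b$ denoting expectation under $K_b(u,\cdot)$,
\begin{equation}\label{e:mom}
 m_1(u)=-E_b(1-\tau/f_b)^+,\qquad m_2(u)\le C+2\tau E_b\min(f_b/\tau,\tau/f_b).
\end{equation}
Suppose first that $u\Delta^2\le c_0$, for a small constant $c_0$. Then
\[
 \sum_vQ\,(f_b-f_a)^2\le C\Big(\sum_v\frac{K_b^2}{K_a}-1\Big)
 =C\Big[\Big(1+\frac{\Delta^2}{a(2b-b^2-a)}\Big)^u-1\Big]\le Cu\Delta^2 .
\]
As $f_a\le\tau/2$, we obtain $m_2(u)\le Cu\Delta^2$ and
$|m_1(u)|=\sum_vQ\,(f_b-\tau)^+\le Cu\Delta^2/\tau$.

Suppose next that $u\Delta^2>c_0$ and $|ud(b)-s|>s^{3/4}$. With $K_b$-probability
at least $1-2e^{-s^{1/4}}$, we have $D_b\le s^{1/4}$. In that case \eqref{e:logf}
shows that $\log(f_b/\tau)$ has the sign of $ud(b)-s$, and absolute value at least
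$s^{1/4}$. We insert this in \eqref{e:mom}. In both cases considered so far,
\[
 \big|m_1(u)+\1\{ud(b)\ge s\}\big|+m_2(u)/\tau\le Ce^{-s^{1/4}}\min(1,u\Delta^2).
\]
On the remaining window $|ud(b)-s|\le s^{3/4}$, the left side is at most $C$.

By \eqref{e:F} and \eqref{e:G}, at most $CNs^{-1/4}$ sites fall in this window, and
$\cC(s/d(b))=N+O(N^{3/4})$. By \eqref{e:sum},
$\sum_k\min(1,U_k\Delta^2)\le CsN$. Hence, on $\G$,
\[
 \sum_km_1(U_k)=-N+O(Ns^{-1/4}),\qquad\sum_km_2(U_k)\le C\tau Ns^{-1/4}.
\]
Apply \eqref{e:freed} with $x=\eps N/8$ and $h=2\tau$.
\end{proof}

We now prove the theorem. Take $b=b_n$ and $\tau=N$. By Lemma~\ref{l:match}, any
site with $f_b(k)>N$ has $R_k>1/2$ and lies in one prescribed block $B_j$, with
$j\sim s$. By \eqref{e:h}, such a site exists on $\G$ with probability at most
$C/\sqrt s$. So, with probability tending to one,
$\lambda_n(\nu_n)=\sum_k\log(1+w_ng_k)$. Lemma~\ref{l:trunc} gives
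$\sum_kg_k/N\to-1$ and $\sum_kg_k^2/N^2\to0$ in probability. Therefore
$\lambda_n(\nu_n)\to-t$ in probability. For $t=\infty$ we use $\log(1+x)\le x$.

The annealed probability of a path is a product, over the points of $\mathbb Z$, of
mixed moments of the environment law. So the likelihood ratio $\mathcal L_n$ of the
whole path is $\exp\lambda_n(\nu_n)$ times a factor coming from the negative
integers. Under $\PP$ the walk makes finitely many steps there, and
$\nu_n\to\ns$, so this factor tends to one. For large $n$, the walk is transient to
the right under $\nu_n$ as well. The total variation distance is thus
$1-\EE\min(1,\mathcal L_n)$, which tends to $1-e^{-t}$.\qed

\subsection{Uniform bounds on the criterion}

Differentiating $K_b$ gives $\sum_v\partial_bK_b=0$ and
\begin{equation}\label{e:der}
 \sum_v(\partial_bK_b)^2/K_b+\sum_v|\partial_b^2K_b|\le Cu .
\end{equation}
Thus $\sum_k\partial_bf_b(k)|_{b=a_i}$ is a martingale, with bracket at most
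$Cn^{1/\kappa}$ on $\G$. For deterministic $h=h_n\to0$, the compensator of
$\sum_k\int_{a_i-h}^{a_i+h}|\partial_b^2f_b(k)|\,\dd b$ is at most $Chn^{1/\kappa}$ on
$\G$. By Taylor's formula, typically,
\begin{equation}\label{e:near}
 \sup_{\Delta(b)\le h}\Big|\sum_k\big(f_b(k)-f_{a(b)}(k)\big)\Big|
 \le C(1+h^2n^{1/\kappa}).
\end{equation}

Let $s_0$ be a large constant. Call $b$ \emph{far} if $s(b)\ge s_0$, and
\emph{remote} if $s(b)\ge L^{1/10}$. For far $b$, put
\[
 \cE(b)=\{k\in\cE:|J_k/N(b)-1|\le\eps\},
\]
and put $\cE(b)=\emptyset$ otherwise. Each $\cE(b)$ lies in a single block.

\begin{lemm}\label{l:unif}
For $s_0$ large enough, typically, every far $b$ satisfies $|\cE(b)|\le2$ and
\begin{equation}\label{e:far}
 \sum_{k\notin\cE(b)}f_b(k)\le\sum_kf_{a(b)}(k)-(1-\eps)N(b).
\end{equation}
\end{lemm}

\begin{proof}
The bound on $|\cE(b)|$ is (E4). Cut the set of far points into closed intervals,
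called cells, with the following properties. Each cell has a single nearest atom
and has length at most $C\Delta s^{-5}$. At most $Cj^5$ cells meet
$\{j\le s<j+1\}$. Across a cell, the relative variation of $N$ is $O(1/s)$, by
\eqref{e:F}.

At each endpoint $b'$ of a cell, apply Lemma~\ref{l:trunc} with
$\tau(b')=2\eta N(b')$. The probability of failure on $\G$ is at most $Cs^{-8}$.

Consider a cell $[b',b'']$, with $s$, $\Delta$, $N$ evaluated at $b'$. For
$b=\theta b'+(1-\theta)b''$ in the cell,
\[
 f_b(k)\le\theta f_{b'}(k)+(1-\theta)f_{b''}(k)+\zeta_k,\qquad
 \zeta_k=(b''-b')\int_{b'}^{b''}|\partial_x^2f_x(k)|\,\dd x .
\]
Sum $\zeta_k$ over the sites with $U_k\Delta^2\le s^2$. By \eqref{e:der} and
\eqref{e:sum}, the compensator is at most $Cs^{-8}e^s\le Cs^{-7}N$. So this sum
exceeds $\eps N/4$ on $\G$ with probability at most $Cs^{-7}$. Over all cells, the
probabilities of failure add up to at most $C/s_0$.

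There are at most $Ce^s$ sites with $U_k\Delta^2>s^2$, and they have
$D_k^\star\le Cs$. For them, \eqref{e:llr} gives
$\log(K_{\omega_k}/K_b)\ge cs^2$, whence $f_b(k)\le e^{-s}$. Their total
contribution is at most $C$.

Finally, if $f_{b'}(k)>\tau(b')$, then Lemma~\ref{l:match} shows that $k\in\cE(b)$.
The same holds for $b''$. So for $k\notin\cE(b)$, the values at both endpoints equal
their truncations. Adding the estimates gives \eqref{e:far}.
\end{proof}

From now on $s_0$ is fixed, and constants may depend on it. For $\nu\in\M_\infty$,
define
\[
 q_i=\nu(\{b:a(b)=a_i\}),\qquad \nu(N)=\int_{b\text{ far}}N(b)\,\dd\nu(b),\qquad
 t_k=\int_{k\in\cE(b)}N(b)\,\dd\nu(b),
\]
\[
 x_k=\int_{k\notin\cE(b)}f_b(k)\,\dd\nu(b),\qquad
 y_k=\int_{k\in\cE(b)}f_b(k)\,\dd\nu(b)\le(1+\eps)R_kt_k .
\]
The function $\Phi(x,y)=\log(x+y)-x+1$ satisfies
\begin{equation}\label{e:Phi}
 \Phi(x,y)\le\log(1+ey),\qquad \Phi(x,y)\le\log(1+y)+(1-x)^+ .
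\end{equation}

\begin{lemm}\label{l:upper}
Typically, for all $\nu\in\M_\infty$,
\begin{gather}
 \lambda_n(\nu)+\sqrt n\,|q-p|+(1-2\eps)\nu(N)\le C+\sum_{k\in\cE}\Phi(x_k,y_k),
 \label{e:up1}\\
 \lambda_n(\nu)+\sqrt n\,|q-p|+\tfrac14\nu(N)\le
 C+\sum_{k:t_k>0}\big[C+\log(1+R_k)\big]\le L .\label{e:up2}
\end{gather}
\end{lemm}

\begin{proof}
We have $\lambda_n(\nu)=\sum_k(x_k-1)+\sum_k\Phi(x_k,y_k)$. The martingales
$\sum_k(f_{a_i}(k)-1)$ have bounded increments, so typically they are at most
$C\sqrt n$ in absolute value. Also $\sum_ip_if_{a_i}=1$. Use \eqref{e:far} for far
points and \eqref{e:near} for the others. This gives
\[
 \sum_k(x_k-1)\le C+C\sqrt n\,|q-p|-(1-\eps)\nu(N).
\]
For $k\notin\cE$, we have $y_k=0$ and $\Phi(x_k,0)\le0$. By the ergodic theorem,
typically each pair $(1,v)$ with $0\le v<m$ occurs at $cn$ sites or more. These sites
are not in $\cE$, and $x_k$ is bounded there. Hence
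\[
 \sum_{k\notin\cE}\Phi(x_k,0)\le-cnW^2,\qquad
 W=\max_{0\le v<m}\Big|\int f_b(1,v)\,\dd\nu(b)-1\Big| .
\]
The matrix $(a_i(1-a_i)^v)_{i,v}$ is invertible, by Vandermonde's formula. So
$|q-p|\le C(W+\int\Delta\,\dd\nu)$. Moreover, $\sqrt n\,\Delta(b)\le e^{s(b)/2}$,
which is $o(N(b))$ as $s(b)\to\infty$. It follows that
\[
 (C+1)\sqrt n\,|q-p|-cnW^2\le C'+\eps\nu(N)
\]
for a constant $C'$. This proves \eqref{e:up1}.

By \eqref{e:Phi},
\[
 \Phi(x_k,y_k)\le\log(1+4R_kt_k)\le\big[C+\log(1+R_k)\big]\1\{t_k>0\}+t_k/8 .
\]
Since $|\cE(b)|\le2$, we have $\sum_kt_k\le2\nu(N)$. Together with (E1), this gives
\eqref{e:up2}.
\end{proof}

The next lemma constructs the laws that give the lower bounds.

\begin{lemm}\label{l:lower}
Typically, the following holds. Let $\cA$ be any set of at most $L^{2/3}$ central
sites with $R_k>1$, and let $\theta_k\in[0,1]$ for $k\in\cA$. There are remote points
$b_k$ such that
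\[
 \nu=\ns+\sum_{k\in\cA}\frac{\theta_k}{N(b_k)}\big(\delta_{b_k}-\delta_{a(b_k)}\big)
\]
is a probability measure and
$\lambda_n(\nu)\ge\sum_{k\in\cA}[\log(1+\theta_kR_k)-\theta_k-3\eps]-o(1)$.
\end{lemm}

\begin{proof}
There are at most $CL^6$ remote endpoints $b$ of cells. At each of them apply
Lemma~\ref{l:trunc} with $\tau=N(b)/L^{10}$, and write $g^b_l$ for the truncated
score at site $l$. By a union bound, typically, all these endpoints satisfy
\[
 \sum_lg_l^b\ge-(1+\eps)N(b),\qquad\sum_l(g^b_l)^2\le N(b)^2/L^3 .
\]

Let $k\in\cA$. From $R_k>1$, \eqref{e:fD} and \eqref{e:G}, we get
$D_k^\star=\log J_k+O(\log L)$. As $U_k\ge cL^2$, the point
$\hat b=U_k/(U_k+V_k)$ is within $o(1)$ of $\omega_k$. So $\hat b\in\I$ and
$U_k\Delta(\hat b)^2\asymp D_k^\star$. Thus $s(\hat b)=\log J_k+O(\log L)$. Let $b_k$
be an endpoint of the cell containing $\hat b$; it is remote. We have
\[
 D_{b_k}(U_k,V_k)\le CU_k(b_k-\hat b)^2\le Cs(\hat b)^{-9},
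\]
so $f_{b_k}(k)\sim H_k$. Lemma~\ref{l:match} applies, and gives $N(b_k)\sim J_k$.

The total mass moved tends to zero, so $\nu$ is a probability measure. Put
$\xi_l=\sum_{k\in\cA}\theta_kg_l^{b_k}/N(b_k)$. Then
$\sum_l\xi_l\ge-(1+\eps)\sum_k\theta_k$ and $(\sum_l\xi_l^2)^{1/2}\le L^{-5/6}$.
Moreover,
\[
 \int f_b(l)\,\dd\nu(b)\ge1+\xi_l+(1-\eps)\theta_lR_l\1\{l\in\cA\}.
\]
For $l\notin\cA$, use $\log(1+\xi)\ge\xi-\xi^2$. For $l\in\cA$, use
$\log(1+\xi+y)\ge\xi+\log(1+y)-3|\xi|$, valid for $y\ge0$ and $|\xi|\le1/2$. Summing
over $l$ proves the lemma.
\end{proof}

Finally, we show that fitting the true atoms and adding remote atoms contribute
separately to the criterion.

\begin{lemm}\label{l:add}
Fix $r$. Consider laws $\nu^0=\sum_iq_i\delta_{a_i'}$, remote points
$b_1,\dots,b_r$ and weights $w_j\ge0$ such that
\begin{equation}\label{e:adm}
 n|a_i'-a_i|^{2\kappa}\le(\log L)^2,\quad\sqrt n\,|q-p|\le(\log L)^2,\quad
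 w_jN(b_j)\le(\log L)^2 .
\end{equation}
Write $a'(b)=a_i'$ when $a(b)=a_i$, and put
\[
 \nu=\nu^0+\sum_jw_j(\delta_{b_j}-\delta_{a'(b_j)}),\qquad
 \nu^1=\ns+\sum_jw_j(\delta_{b_j}-\delta_{a(b_j)}).
\]
Typically, $\lambda_n(\nu)=\lambda_n(\nu^0)+\lambda_n(\nu^1)+o(1)$, uniformly over
these choices.
\end{lemm}

\begin{proof}
Let $\Xi$ denote any factor bounded by $\exp((\log L)^C)$. For remote $b$, we have
$\Xi e^{-s(b)/2}\to0$. Also $w_j\le\Xi e^{-s(b_j)}$. Write the integrals of $f_b(k)$
against $\nu^0$, $\nu^1$ and $\nu$ as $1+\alpha_k$, $1+\beta_k$ and
$1+\alpha_k+\beta_k+\gamma_k$. Thus
\[
 \beta_k=\sum_jw_j(f_{b_j}-f_{a(b_j)})(k)\ge-\tfrac12,\qquad
 \gamma_k=\sum_jw_j(f_{a(b_j)}-f_{a'(b_j)})(k).
\]

We first claim that
\begin{equation}\label{e:alpha}
 |f_{a_i'}(k)-f_{a_i}(k)|+|\alpha_k|\le\Xi J_k^{-1/2},\qquad 1+\alpha_k\ge1/\Xi .
\end{equation}
Let $h=((\log L)^2/n)^{1/(2\kappa)}$. If $Lh\sqrt{U_k}$ is below a small constant,
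the claim follows from \eqref{e:lip} and \eqref{e:J}. Otherwise $J_k\le L^C$, so
$H_k\le L^C$, which gives the first bound. In this case we also have
$D_k^\star\le C\log L$ and $U_kh^2\le(\log L)^C$. By \eqref{e:llr}, at site $k$,
\[
 K_{a'(\omega_k)}\ge K_{\omega_k}/\Xi\ge Qe^{-D_k^\star}/\Xi ,
\]
which gives the second bound.

By \eqref{e:J}, $\sum_k1/J_k\le CL$. By Lemma~\ref{l:H},
$\EE[\min(H_k,n^2)|\F_{k-1}]\le CL$, and $H_k\le n^2$ on $\G$. So typically
$\sum_kR_k\le L^3$. We deduce that, for all remote $b$,
\begin{equation}\label{e:cross}
 \sum_kJ_k^{-1/2}|f_b(k)-f_{a(b)}(k)|\le\Xi e^{s(b)/2}.
\end{equation}
Indeed, for sites with $L\Delta(b)\sqrt{U_k}\le1$, this follows from \eqref{e:lip},
\eqref{e:sum} and the Cauchy--Schwarz inequality. The other sites have
$J_k\le CL^2e^{s(b)}$, and their terms are at most $R_kJ_k^{1/2}$.

Now $\lambda_n(\nu)-\lambda_n(\nu^0)-\lambda_n(\nu^1)=\sum_k\log(1+e_k)$, where
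\[
 e_k=\frac{\gamma_k-\alpha_k\beta_k}{(1+\alpha_k)(1+\beta_k)}
 =\gamma_k-\frac{\alpha_k(\gamma_k+\beta_k)}{(1+\alpha_k)(1+\beta_k)}
 -\frac{\gamma_k\beta_k}{1+\beta_k}.
\]
By \eqref{e:alpha}, $|\gamma_k|\le\Xi J_k^{-1/2}\max_jw_j$ and
$|e_k-\gamma_k|\le\Xi J_k^{-1/2}(|\gamma_k|+|\beta_k|)$. With \eqref{e:cross}, this
gives $\sum_k\gamma_k^2\to0$ and $\sum_k|e_k-\gamma_k|\to0$. Finally,
$|\sum_k\gamma_k|\le\Xi\max_jw_j\to0$ by \eqref{e:near}. Hence
$\sum_k\log(1+e_k)\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:red}}

We work on the intersection of the typical events above. For far $b$, put
$G(b)=\sum_{k\in\cE(b)}\log(1+R_k)$. By $|\cE(b)|\le2$, \eqref{e:J}, (E1) and (E3),
\begin{equation}\label{e:gain}
 G(b)\le C\log s(b),\qquad G(b)\le\tfrac12\log L+C .
\end{equation}
For the same reasons,
\begin{equation}\label{e:gain2}
 G(b)\le\tfrac25\log L+C\quad\text{unless $b$ is remote and $|\cE(b)|=1$.}
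\end{equation}

\emph{Point i).} If $\nu\in\M_{m-1}$, some $q_i$ vanishes, and \eqref{e:up2} gives
the second claim.

Let $r\ge0$, and let $\nu\in\M_{m+r}$ satisfy $\lambda_n(\nu)\ge0$. By \eqref{e:up2},
$|q-p|\le L/\sqrt n$. So each set $\{b:a(b)=a_i\}$ contains an atom of $\nu$ of weight
at least $c/(m+r)$. Choose one in each set, and call these $m$ atoms
\emph{principal}. By \eqref{e:up2},
\[
 \lambda_n(\nu)\le C+\sum_{b\text{ far atom of }\nu}
 \big[C+G(b)-\tfrac14\nu(\{b\})N(b)\big].
\]
A far principal atom contributes at most
\[
 \sup_{s\ge s_0}\big[C+C\log s-ce^{s/2}/(m+r)\big]\le C\log(m+r).
\]
There are at most $r$ other atoms, each contributing at most $\frac12\log L+C$. Thus
$0\le\Lambda_n(m+r)\le\frac r2\log L+C(r+1)$ for all $r\ge0$.

\emph{Point ii), lower bound.} From now on constants may depend on $r$. Let $\nu$
maximise $\lambda_n$ over $\M_{m+r}$, with $r\ge0$ fixed. The middle term of
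\eqref{e:up2} is at most $C\log L$. Hence
\begin{equation}\label{e:loc}
 \sqrt n\,|q-p|+\nu(N)\le C\log L .
\end{equation}
A principal atom $a_i'$ is therefore either not far, or has $N(a_i')\le C\log L$. In
both cases $n|a_i'-a_i|^{2\kappa}\le(\log L)^2$. In particular, for $r=0$, a maximiser
$\nu^0$ over $\M_m$ satisfies the first two conditions of \eqref{e:adm}.

Now let $r\ge1$. By Proposition~\ref{p:ext} and the last bound in \eqref{e:h},
typically the $r$ sites with the largest $R_k$ are central and have
$R_k\ge c\sqrt L$. Apply Lemma~\ref{l:lower} to these sites, with $\theta_k=1$. Then
use Lemma~\ref{l:add} to add the resulting atoms to $\nu^0$. We obtain
\begin{equation}\label{e:low}
 \Lambda_n(m+r)\ge\Lambda_n(m)+\sum_{j\le r}(\log R_{(j)}-1)-3r\eps-o(1).
\end{equation}

\emph{Point ii), upper bound.} Let $\nu$ maximise $\lambda_n$ over $\M_{m+r}$. By
\eqref{e:low}, $\lambda_n(\nu)\ge\frac r2\log L-C$. By \eqref{e:gain} and the
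localisation just proved, the principal atoms contribute $o(\log L)$ to the middle
term of \eqref{e:up2}. Each site is counted only once in that term. In view of
\eqref{e:gain} and \eqref{e:gain2}, $\nu$ must have exactly $r$ further atoms
$b_1,\dots,b_r$. They must all be remote, with $\cE(b_j)=\{k_j\}$ for distinct sites
$k_j$.

Let $w_j$ be their weights. By \eqref{e:loc}, $\nu$ has the form required in
Lemma~\ref{l:add}, with $\nu^0\in\M_m$. So
\[
 \Lambda_n(m+r)\le\Lambda_n(m)+\lambda_n(\nu^1)+o(1).
\]
To bound $\lambda_n(\nu^1)$, take $x_k$ and $y_k$ for the law $\nu^1$, and put
$\theta_j=w_jN(b_j)$. We have $x_k\ge1-o(1)$. By \eqref{e:far},
$\sum_k(x_k-1)\le-(1-\eps)\sum_j\theta_j$. Also $y_k=0$ unless $k$ is one of the $k_j$.
The second bound of \eqref{e:Phi} yields
\begin{align*}
 \lambda_n(\nu^1)&\le\sum_j\big[\log(1+(1+\eps)\theta_jR_{k_j})-(1-\eps)\theta_j\big]+o(1)\\
 &\le\sum_{j\le r}\psi\Big(\frac{1+\eps}{1-\eps}R_{(j)}\Big)+o(1)
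 \le\sum_{j\le r}(\log R_{(j)}-1)+3r\eps+o(1).
\end{align*}
Together with \eqref{e:low}, this proves point ii), since $\eps$ is arbitrary.

\emph{Point iii), lower bound.} Apply Lemma~\ref{l:lower} to all the central sites
with $R_k>1$, taking $\theta_k=1-1/R_k$. By \eqref{e:hsharp} and Chebyshev's
inequality, typically there are at most $2m\sqrt L$ such sites. By (E1) and (E2), the
other sites contribute $o(\sqrt L)$ to $\sum_k\psi(R_k)$. Thus
\[
 \Lambda_n(\infty)\ge\sum_k\psi(R_k)-6m\eps\sqrt L-o(\sqrt L).
\]

\emph{Point iii), upper bound.} Let $\nu$ maximise $\lambda_n$ over $\M_\infty$. By
\eqref{e:up2}, $\nu(N)\le4L$ and $|q-p|\le L/\sqrt n$. Each of the $O(L^{1/4})$ sites
in (E2) has $\Phi(x_k,y_k)\le C\log L$. Let $\cE'$ be the set of the remaining sites
of $\cE$. Each $\cE(b)$ contains at most one of them, so
$\sum_{k\in\cE'}t_k\le\nu(N)$.

The set $\{b:e^{s(b)}>L^2\}$ has $\nu$-mass $o(1)$, because $\nu(N)\le4L$. For $b$
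outside this set and $k\in\cE'$, the bound $J_k\ge e^{\sqrt L}$ gives $k\notin\cE(b)$.
By \eqref{e:lip}, it also gives $f_b(k)=f_{a(b)}(k)+o(1)$. Hence $x_k\ge1-o(1)$
uniformly on $\cE'$. Now \eqref{e:up1}, \eqref{e:Phi} and (E1) give
\begin{align*}
 \Lambda_n(\infty)&\le\sum_{k\in\cE'}\big[\log(1+(1+\eps)R_kt_k)-(1-2\eps)t_k\big]+o(\sqrt L)\\
 &\le\sum_k\psi\Big(\frac{1+\eps}{1-2\eps}R_k\Big)+o(\sqrt L).
\end{align*}
We conclude by Proposition~\ref{p:ext}, letting $\eps\to0$.\qed

\subsection{Proof of Corollary~\ref{c:pen}}

Since $\Lambda_n(m)\ge0$ and $c_n=o(\sqrt n)$, Proposition~\ref{p:red} i) shows that
$\PP(\widehat m_n<m)\to0$.

Suppose that $c_n-\frac12\log L\to+\infty$. By the same proposition, with probability
tending to one, $\Lambda_n(m+r)-\Lambda_n(m)<rc_n$ for all $r\ge1$. So
$\PP(\widehat m_n=m)\to1$.

Conversely, suppose that $c_n-\frac12\log L$ is bounded above along a subsequence. By
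Theorem~\ref{t:main} ii), the probability that $\Lambda_n(m+1)-\Lambda_n(m)>c_n$ stays
bounded away from zero along it. On this event $\widehat m_n\ne m$.

Finally, suppose that $c_n-\frac12\log L\to-\infty$. For each fixed $r\ge0$,
\[
 \Lambda_n(m+r+1)-\Lambda_n(m+r)=\tfrac12\log L+O_{\PP}(1),
\]
which exceeds $c_n$ with probability tending to one. Hence
$\PP(\widehat m_n=m+r)\to0$ for every $r\ge0$, and $\widehat m_n\to\infty$ in
probability.\qed

\begin{thebibliography}{99}

\bibitem{BMX} H. Battey, P. McCullagh and D. Xiang (2024). Non-standard boundary
behaviour in two-component mixture models. arXiv:2407.20162.

\bibitem{BC} P. J. Bickel and H. Chernoff (1993). Asymptotic distribution of the
likelihood ratio statistic in a prototypical non regular problem. In
\emph{Statistics and Probability: A Raghu Raj Bahadur Festschrift}, 83--96.

\bibitem{CFLL} F. Comets, M. Falconnet, O. Loukianov and D. Loukianova (2016).
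Maximum likelihood estimator consistency for recurrent random walk in a parametric
random environment with finite support. \emph{Stochastic Process. Appl.} 126.
arXiv:1404.2551.

\bibitem{CFLLM} F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias
(2014). Maximum likelihood estimator consistency for a ballistic random walk in a
parametric random environment. \emph{Stochastic Process. Appl.} 124, 268--288.

\bibitem{DG} D. Dacunha-Castelle and E. Gassiat (1999). Testing the order of a model
using locally conic parametrization: population mixtures and stationary ARMA
processes. \emph{Ann. Statist.} 27, 1178--1209.

\bibitem{DL} R. Diel and M. Lerasle (2018). Non parametric estimation for random
walks in random environment. \emph{Stochastic Process. Appl.} 128.
arXiv:1606.03848.

\bibitem{DR} R. Durrett and S. I. Resnick (1978). Functional limit theorems for
dependent variables. \emph{Ann. Probab.} 6, 829--846.

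\bibitem{FGL} M. Falconnet, A. Gloter and D. Loukianova (2014). Maximum likelihood
estimation in the context of a sub-ballistic random walk in a parametric random
environment. arXiv:1405.2880.

\bibitem{FLM} M. Falconnet, D. Loukianova and C. Matias (2014). Asymptotic normality
and efficiency of the maximum likelihood estimator for the parameter of a ballistic
random walk in a random environment. \emph{Math. Methods Statist.} 23.
arXiv:1302.0425.

\bibitem{Fre} D. A. Freedman (1975). On tail probabilities for martingales.
\emph{Ann. Probab.} 3, 100--118.

\bibitem{GvH} E. Gassiat and R. van Handel (2013). Consistent order estimation and
minimal penalties. \emph{IEEE Trans. Inform. Theory} 59. arXiv:1002.1280.

\bibitem{Har} J. A. Hartigan (1985). A failure of likelihood asymptotics for normal
mixtures. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman
and Jack Kiefer}, vol.~II, 807--810.

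\bibitem{HLM} A. Havet, M. Lerasle and \'E. Moulines (2018). Density estimation for
RWRE. arXiv:1806.05839.

\bibitem{Ing} Yu. I. Ingster (1997). Some problems of hypothesis testing leading to
infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

\bibitem{Kes} H. Kesten (1973). Random difference equations and renewal theory for
products of random matrices. \emph{Acta Math.} 131, 207--248.

\bibitem{KKS} H. Kesten, M. V. Kozlov and F. Spitzer (1975). A limit law for random
walk in a random environment. \emph{Compositio Math.} 30, 145--168.

\bibitem{LS} X. Liu and Y. Shao (2004). Asymptotics for the likelihood ratio test in
a two-component normal mixture model. \emph{J. Statist. Plann. Inference} 123,
61--81.

\bibitem{Sol} F. Solomon (1975). Random walks in a random environment.
\emph{Ann. Probab.} 3, 1--31.

\bibitem{ZV} Y. Zhang and S. Volgushev (2025). On a surprising behavior of the
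likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

\end{thebibliography}

\end{document}
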